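# On the Convergence of a Proximal Interior Point Algorithm for Tame Convex Problems without Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract** The proximal interior point algorithm (PIPA) of Chouzenoux, Corbineau and Pesquet minimizes a nonsmooth convex function under convex constraints. When solutions are not unique, its convergence is known under strict complementarity, a rank condition on the constraints, and an inner tolerance $o(\mu)$, where $\mu$ is the barrier parameter. We show that strict complementarity can be deleted for data definable in an o-minimal structure. If the structure is polynomially bounded, as for semialgebraic data, and $\mu$ decreases geometrically, we also remove the rank condition and allow a tolerance $O(\mu)$. This requires constraints that are smooth near the feasible set, and metrics lying, up to scaling, between the identity and a matrix of barrier Hessian type. Their condition numbers may be unbounded. All inner and outer iterates then form a path of finite length, and the primal-dual sequence converges to a maximally complementary solution. Two counterexamples show that the range of exponents in the metric bound is optimal for affine constraints and that convexity cannot be dropped.

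**Keywords** Interior point methods, forward-backward algorithm, variable metric, strict complementarity, o-minimal structure, finite length

## 1 Introduction

Variational models in imaging often combine a nonsmooth penalty with many inequality constraints. PIPA [1] handles the constraints with a logarithmic barrier and solves each barrier problem approximately by variable metric forward-backward steps.

When solutions are not unique, the main result on this method, [1, Theorem 4], rests on three conditions. The problem must be strictly complementary. The constraints must be affine with an injective matrix, or one of them must be strictly convex. Finally, the ratio of the inner tolerance $\epsilon_j$ to the barrier parameter $\mu_j$ must vanish. Strict complementarity is hard to verify, and for this reason convergence was only observed numerically in the tomography application of [1, Section 4.2].

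Central paths of general convex programs can oscillate [7], so we consider tame data, a class containing both applications of [1]. We first show that, in this class, strict complementarity can be deleted, with no new restriction on the algorithm. This settles convergence in the tomography application.

Our main result dispenses with all three conditions. It applies to polynomially bounded structures, geometric barrier schedules and tolerances $\epsilon_j=O(\mu_j)$. The metrics may change arbitrarily at each step, within bounds that allow the ill-conditioning of the barrier Hessian. In this regime the stopping test does not determine the limit, so the proof has to control the motion of the inner iterates.

We also examine the suggestion, made in the conclusion of [1], that the Kurdyka–Łojasiewicz (KL) property could replace convexity. In the setting of our main result it cannot: PIPA may oscillate forever when the smooth term is a nonconvex polynomial.

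Section 2 presents the setting and related works. The results are stated in Section 3.1, and the convergence theorems are proved in Sections 3.2–3.4. Section 4 contains the counterexamples, and Section 5 concludes.

## 2 Proximal interior point method

### 2.1 Notation and definitions

We write $\mathbb B(z,R)$ for a closed Euclidean ball and $\mathfrak S_n$ for the set of symmetric positive definite $n\times n$ matrices. For $G\in\mathfrak S_n$, let $\|x\|_G=\langle x,Gx\rangle^{1/2}$. The symbols $\operatorname{dist}_G$, $\operatorname{diam}_G$, $\operatorname{haus}_G$ and $\operatorname{prox}^G$ denote the distance, diameter, Hausdorff distance and proximity operator in this norm. We omit $G$ when it is the identity $\mathbb I_n$.

**Definition 1** An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^m$, called *definable*, with the following properties. It contains the semialgebraic sets, it is stable under Boolean operations, products and projections, and its subsets of $\mathbb R$ are finite unions of points and intervals. A function is definable if its graph is. The structure is *polynomially bounded* if every definable function on $\mathbb R$ has at most polynomial growth at infinity.

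Semialgebraic sets and globally subanalytic sets form polynomially bounded structures. We use four standard facts.

- **(O1)** First-order formulas built from definable sets describe definable sets. A definable family of nonempty sets has a definable selection [19].
- **(O2)** A definable function on an interval is $C^1$ and monotone on each component of the complement of a finite set. In a definable family, the size of this set is uniformly bounded [19].
- **(O3)** Every o-minimal structure is contained in one in which the logarithm is definable [20].
- **(O4)** In a polynomially bounded structure, a definable function $\phi$ either vanishes near $0^+$ or satisfies $\phi(\mu)\sim a\mu^k$ with $a\ne0$ and $k\in\mathbb R$ [21]. In the latter case, (O2) and l'Hôpital's rule give $\mu\dot\phi/\phi\to k$.

### 2.2 Optimization problem and assumptions

We consider the problem
$$\mathcal P_0:\qquad \text{minimize } F(x)=f(x)+g(x)\quad\text{subject to}\quad c_i(x)\le0,\quad 1\le i\le p,$$
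with optimal value $F^*$. Let $c=(c_i)_{1\le i\le p}$ and $\mathcal D=\{x\in\mathbb R^n\mid c(x)<0\}$. The first assumption is that of [1].

**Assumption 1** The solution set $\mathcal S_P$ is nonempty and bounded. The functions $f,g,c_i$ are proper, convex and lower semicontinuous, and $F$ is bounded below. The set $\mathcal D$ is nonempty and open, with $\overline{\mathcal D}\subset\operatorname{dom}f\subset\operatorname{dom}g$. The gradients of $g$ and of the $c_i$ exist on $\overline{\mathcal D}$ and are Lipschitz on its compact subsets.

**Assumption 2 (Tameness)** There is an o-minimal structure $\mathcal R$ such that, for every ball $\mathcal K$, the restrictions of $F$ and $c$ to $\mathcal D\cap\mathcal K$ are definable in $\mathcal R$.

One can take $\mathcal R$ polynomially bounded if each function is the sum of a semialgebraic function and a function analytic near $\overline{\mathcal D}$. This includes least squares, the logistic loss, $\ell_1$ penalties and total variation.

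Let $\mathcal B=-\sum_i\ln(-c_i)$ on $\mathcal D$ and $\mathcal B=+\infty$ elsewhere. Set $\varphi_\mu=g+\mu\mathcal B$ and $\Psi_\mu=f+\varphi_\mu$. Since $\mathcal S_P$ is nonempty and bounded, $F$ grows at least linearly on $\overline{\mathcal D}$. The functions $-c_i$ grow at most linearly, so each $\Psi_\mu$ is coercive.

The dual solution set $\mathcal S_D$ consists of the $\lambda\ge0$ such that $F+\langle\lambda,c\rangle\ge F^*$ on the common domain of $F$ and $c$. Define
$$J_P=\{i\mid \exists x\in\mathcal S_P,\ c_i(x)<0\},\qquad J_D=\{i\mid\exists\lambda\in\mathcal S_D,\ \lambda^{(i)}>0\}.$$
These sets are disjoint. Let $d=p-|J_P|-|J_D|$, so that *strict complementarity* means $d=0$. The analytic centers of $\mathcal S_P$ and $\mathcal S_D$ are the minimizers, over these sets, of
$$\mathcal B_P(x)=-\sum_{i\in J_P}\ln(-c_i(x))\qquad\text{and}\qquad \mathcal B_D(\lambda)=-\sum_{i\in J_D}\ln\lambda^{(i)}.$$
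A pair in $\mathcal S_P\times\mathcal S_D$ is *maximally complementary* if both quantities are finite.

### 2.3 PIPA algorithm

Fix $\delta,\theta\in\,]0,1[$, $\bar\gamma>0$, $x_0\in\mathcal D$, and positive sequences $(\mu_j)$ and $(\epsilon_j)$. Stage $j$ starts from $x_{j,0}=x_j$. Given $x=x_{j,k}$, it selects $A=A_{j,k}\in\mathfrak S_n$, with spectrum in a compact subset of $]0,+\infty[$ that may depend on $j$. It then computes
$$x_{j,k+1}=x^+=\operatorname{prox}^A_{\gamma f}\big(x-\gamma A^{-1}\nabla\varphi_{\mu_j}(x)\big),$$
where $\gamma$ is the first term of $(\bar\gamma\theta^l)_{l\ge0}$ such that
$$\varphi_{\mu_j}(x^+)-\varphi_{\mu_j}(x)-\langle\nabla\varphi_{\mu_j}(x),x^+-x\rangle\le\frac\delta\gamma\|x^+-x\|_A^2.\tag{1}$$
The stage ends, after $k_j$ steps, when
$$v=\gamma^{-1}A(x-x^+)-\nabla\varphi_{\mu_j}(x)+\nabla\varphi_{\mu_j}(x^+)\in\partial\Psi_{\mu_j}(x^+)$$
satisfies $\|v\|<\epsilon_j$. Its output is $x_{j+1}=x^+$ and $\lambda_{j+1}=(-\mu_j/c_i(x_{j+1}))_i$. Under Assumption 1, all line searches and stages terminate and all iterates lie in $\mathcal D$ [1, Corollary 2 and Theorem 1].

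**Assumption 3 (Metrics)** The $c_i$ have locally Lipschitz gradients on an open set containing $\overline{\mathcal D}$. There exist $\kappa\ge1$, $\beta\in\,]0,1]$ and positive numbers $\nu_{j,k}$ such that
$$\nu_{j,k}\mathbb I_n\preceq A_{j,k}\preceq\kappa\nu_{j,k}H_{\mu_j}(x_{j,k}),\qquad H_\mu(x)=\mathbb I_n+\sum_{i=1}^p\mu^{\beta_i}\frac{\nabla c_i(x)\nabla c_i(x)^\top}{c_i(x)^2},$$
where $\beta_i=\beta$ if $c_i$ is affine and $\beta_i=1$ otherwise.

*Remark 1* These bounds hold for any metrics with bounded condition numbers. They also hold, with $\beta=1$, for the Hessian metric of [1, Section 4.1]. When an affine constraint has slack of order $\mu$, they allow condition numbers of order $\mu^{\beta-2}$.

### 2.4 Related works

Convergence of the exact central path under strict complementarity goes back to McLinden [2]. Without this property, convergence results are known for analytic convex programs [3], for semidefinite programs [4] and for definable problems [5, 6]. The limit need not be the analytic center [4]. Our Theorem 1 transfers the o-minimal argument of [5] to inexact nonsmooth iterates.

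Interior proximal methods were extended to nonconvex problems in [8] and to Hilbert spaces in [9]. The nonconvex guarantees there concern approximate stationarity and cluster points.

Couplings of penalty schemes with steepest descent or proximal steps in a fixed metric are analyzed in [10, 11]. More recently, Tao [12] proved finite length for a variable smoothing method with definable data, whose parameter is a prescribed power of the iteration counter. Counterexamples for such smoothing methods appear in [13]. In PIPA, neither the number of steps at a given parameter nor the metrics are prescribed.

Lemma 4 below adapts the talweg technique of [14, 15, 16]. Bounds of the type given in Lemma 5 are known for steepest descent curves and Euclidean proximal gradient sequences [17, 18], where they follow from self-contractedness. Variable metric steps need not have that property.

## 3 Convergence analysis

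### 3.1 Main results

The rank condition of [1] reads as follows.

**Assumption 4** Either $c(x)=Mx+m$ with $M$ injective, or some $c_i$ is strictly convex.

Our first result places no new restriction on the metrics or the schedule.

**Theorem 1** *Suppose that Assumption 1 holds, $\mu_j\to0$ and $\epsilon_j=o(\mu_j)$.*

*(i) The sequence $(x_j,\lambda_j)$ is bounded. Each cluster point $(x^*,\lambda^*)$ is a maximally complementary solution satisfying*
$$\mathcal B_P(x^*)\le\inf_{\mathcal S_P}\mathcal B_P+d,\tag{2}$$
$$\mathcal B_D(\lambda^*)\le\inf_{\mathcal S_D}\mathcal B_D+d.\tag{3}$$

*(ii) Under Assumption 2, $(\lambda_j)$ and $(c(x_j))$ converge. Under Assumptions 2 and 4, $(x_j)$ converges too. These limits depend only on $F$ and $c$.*

For $d=0$, part (i) identifies the cluster points as analytic centers, which recovers [1, Theorem 4(ii)]. Our main result uses neither strict complementarity nor Assumption 4.

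**Theorem 2** *Suppose that Assumptions 1 and 2 hold, with $\mathcal R$ polynomially bounded. Let $(\mu_j)$ be nonincreasing, with $\mu_j=O(j^{-q})$ for every $q>0$. Assume that one of the following holds:*

*(a) Assumption 3 is satisfied, $\mu_j=O(\mu_{j+1})$ and $\epsilon_j=O(\mu_j)$;*

*(b) the matrices $A_{j,k}$ have uniformly bounded condition numbers, the tolerances being arbitrary.*

*Then*
$$\sum_{j=0}^{+\infty}\ \sum_{k=0}^{k_j-1}\|x_{j,k+1}-x_{j,k}\|<+\infty.$$
*The limit $x^*$ of the iterates solves $\mathcal P_0$ if $\epsilon_j\to0$. If $\epsilon_j=O(\mu_j)$, then $(x_j,\lambda_j)$ converges to a maximally complementary solution $(x^*,\lambda^*)$ satisfying (3).*

The conditions on $(\mu_j)$ hold whenever $\mu_j/\mu_{j+1}$ stays in a compact subset of $]1,+\infty[$, as in the experiments of [1]. The next result shows that two other hypotheses of Theorem 2 are needed.

**Theorem 3** *In each of the following cases there is a semialgebraic problem with one affine constraint, and a run of PIPA with $\mu_j=2^{-j}\mu_0$ and $\epsilon_j\le\mu_j^2$, for which $(x_j)$ is bounded and does not converge.*

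*(i) Assumptions 1–3 hold, except that $\beta=0$.*

*(ii) Assumptions 1–3 hold, except that $g$ is a nonconvex polynomial. All metrics are multiples of the identity.*

Section 3.2 proves Theorem 1 and reduces dual convergence to primal convergence. Section 3.3 bounds the length of a stage by a distance to a sublevel set. Section 3.4 compares the sublevel sets of different stages and sums these bounds, which gives Theorem 2. Assumption 1 is in force throughout this section.

### 3.2 Primal-dual estimates

#### 3.2.1 Preliminary results

The first lemma extends the argument of [1, Section 3.4]. Inequality (5) below is [1, (48)].

**Lemma 1** *If $\mu_j\to0$ and $\epsilon_j\to0$, then $(x_j,\lambda_j)$ is bounded and its cluster points lie in $\mathcal S_P\times\mathcal S_D$. If also $\epsilon_j=O(\mu_j)$, they are maximally complementary and satisfy (3). If $\epsilon_j=o(\mu_j)$, they satisfy (2) as well.*

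*Proof* The last residual of stage $j$ is a subgradient of $F+\langle\lambda_{j+1},c\rangle$ at $x_{j+1}$. Hence, on the common domain of $F$ and $c$,
$$F(x)+\langle\lambda_{j+1},c(x)\rangle\ge F(x_{j+1})-p\mu_j-\epsilon_j\|x-x_{j+1}\|.\tag{4}$$
Take $x=x_0$. The linear growth of $F$ bounds $(x_j)$, and $c(x_0)<0$ then bounds $(\lambda_j)$. At a cluster point, (4) gives $F+\langle\lambda^*,c\rangle\ge F(x^*)$. Thus $x^*\in\mathcal S_P$ and $\lambda^*\in\mathcal S_D$.

Let $(x,\lambda)\in\mathcal S_P\times\mathcal S_D$. Combining (4) with $F(x_{j+1})+\langle\lambda,c(x_{j+1})\rangle\ge F^*$ yields
$$\sum_{i\in J_D}\frac{\lambda^{(i)}}{\lambda^{(i)}_{j+1}}+\sum_{i\in J_P}\frac{c_i(x)}{c_i(x_{j+1})}\le p+\frac{\epsilon_j}{\mu_j}\|x-x_{j+1}\|.\tag{5}$$
If $\epsilon_j=O(\mu_j)$, the right side is bounded, which gives maximal complementarity. Taking $x=x^*$ and passing to the limit along the subsequence, we get $\sum_{J_D}\lambda^{(i)}/\lambda^{*(i)}\le p-|J_P|$. Since $\ln t\le t-1$, this implies (3). If $\epsilon_j=o(\mu_j)$, the choice $\lambda=\lambda^*$ gives (2) in the same way. ∎

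**Lemma 2** *Let $v\in\partial\Psi_\mu(x)$, $v'\in\partial\Psi_\mu(y)$ and $t_i=c_i(x)/c_i(y)$. For every $i$,*
$$0\le t_i+\frac1{t_i}-2\le\Big\langle\frac{\nabla c_i(x)}{|c_i(x)|}-\frac{\nabla c_i(y)}{|c_i(y)|},\,x-y\Big\rangle\le\frac{\|v-v'\|\,\|x-y\|}{\mu}.\tag{6}$$

*Proof* The second inequality follows from the gradient inequality for $c_i$ at $x$ and at $y$. The $p$ scalar products are therefore nonnegative. By monotonicity of $\partial F$, their sum is at most $\langle v-v',x-y\rangle/\mu$. ∎

**Proposition 1** *Under Assumption 2, if $\mu_j\to0$, $\epsilon_j=O(\mu_j)$ and $(x_j)$ converges, then $(\lambda_j)$ converges.*

*Proof* Let $x_j\to x^*$ and $\epsilon_j\le\tau\mu_j$. Fix a ball centered at $x^*$ and containing $(x_j)$ in its interior. By (O1) and (O3), there is a definable choice of minimizers $y(\mu)$ of $\Psi_\mu+2\tau\mu\|\cdot-x^*\|$ over this ball. With $y=y(\mu_j)$,
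$$2\tau\mu_j\big(\|y-x^*\|-\|x_{j+1}-x^*\|\big)\le\Psi_{\mu_j}(x_{j+1})-\Psi_{\mu_j}(y)\le\tau\mu_j\|x_{j+1}-y\|.$$
It follows that $\|y(\mu_j)-x^*\|\le3\|x_{j+1}-x^*\|\to0$.

For large $j$, the point $y(\mu_j)$ is thus interior to the ball, and $\Psi_{\mu_j}$ has a subgradient of norm at most $2\tau\mu_j$ there. By (6), $c_i(x_{j+1})/c_i(y(\mu_j))\to1$. By (O2), $-\mu/c_i(y(\mu))$ has a limit in $[0,+\infty]$ as $\mu\to0$. The sequence $(\lambda_j^{(i)})$ has the same limit, which is finite by Lemma 1. ∎

#### 3.2.2 Proof of Theorem 1

Part (i) is contained in Lemma 1.

For (ii), the argument leading to (4) shows that minimizers of $\Psi_\mu$ satisfy $F\le F^*+p\mu$. For $\mu\le1$ they lie in a fixed ball, so there is a definable choice $y(\mu)$ of minimizers. It has a limit $y^*\in\mathcal S_P$. By (6), $c_i(x_{j+1})/c_i(y(\mu_j))\to1$. Hence $c(x_j)\to c(y^*)$, and the bounded sequence $(\lambda_j^{(i)})$ tends to the limit of $-\mu/c_i(y(\mu))$.

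If $c$ is affine and injective, then $x_j\to y^*$. Suppose instead that $c_i$ is strictly convex and that $x^*\ne y^*$ is a cluster point. The midpoint of $x^*$ and $y^*$ shows that $i\in J_P$, so $c_i(y^*)=c_i(x^*)<0$ by (i). Passing to the limit in (6) gives $\langle\nabla c_i(x^*)-\nabla c_i(y^*),x^*-y^*\rangle=0$, which contradicts strict convexity. ∎

### 3.3 Length of the inner loop

The hypotheses of Theorem 2 hold in Sections 3.3 and 3.4.

#### 3.3.1 Preliminary results

**Lemma 3** *Each step $x\mapsto x^+$, with parameter $\mu$ and metric $A$, satisfies $\Psi_\mu(x^+)\le\Psi_\mu(x)$ and*
$$(1-\delta)\|x^+-x\|_A\le\|z-x\|_A\quad\text{whenever }\Psi_\mu(z)\le\Psi_\mu(x^+).\tag{7}$$
*Moreover, the set of all iterates is bounded.*

*Proof* We have $\gamma^{-1}A(x-x^+)-\nabla\varphi_\mu(x)\in\partial f(x^+)$. Add the corresponding subgradient inequality to the gradient inequality for $\varphi_\mu$ at $x$, and use (1). For every $z$, this gives
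$$\gamma\big(\Psi_\mu(z)-\Psi_\mu(x^+)\big)\ge\langle A(x-x^+),z-x\rangle+(1-\delta)\|x^+-x\|_A^2.$$
Taking $z=x$ proves the descent property, and the Cauchy–Schwarz inequality proves (7).

For $\mu\le\mu_0$, set
$$\Theta_\mu=F+\frac{\mu}{2\mu_0-\mu}\big(\Psi_{2\mu_0}-\min\Psi_{2\mu_0}\big).$$
This is a positive multiple of $\Psi_\mu$ plus a constant. It is nondecreasing in $\mu$ and dominates $F$. All iterates therefore satisfy $F\le\Theta_{\mu_0}(x_0)$, and so they are bounded. ∎

Let $\varrho$ bound the norms of the iterates, and let $\mathcal K=\mathbb B(0,3\varrho+2)$. For $y\in\mathcal D\cap\mathcal K$, define the compact convex set
$$L_\mu(y)=\{z\in\mathcal K\mid\Psi_\mu(z)\le\Psi_\mu(y)\}.$$

**Lemma 4** *There is $N\ge1$ with the following property. Let $\mu,R>0$, $z\in\mathcal D\cap\mathcal K$, $G\in\mathfrak S_n$, and $E(r)=\{y\in\mathcal K\cap\mathbb B(z,R)\mid\Psi_\mu(y)\le r\}$. If $r_0\ge\dots\ge r_m\ge\Psi_\mu(z)$, then*
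$$\sum_{k<m}\operatorname{haus}_G\big(E(r_k),E(r_{k+1})\big)\le N\sqrt{\operatorname{diam}_GE(r_0)\,\operatorname{haus}_G\big(E(r_0),E(r_m)\big)}.$$

*Proof* Replace $E(r)$ by $G^{1/2}E(r)$ and work in the Euclidean norm. By (O3), this family is definable jointly in $(r,\mu,R,z,G)$. Denote the diameter and the Hausdorff distance on the right by $W$ and $\Delta$. Then $\Delta\le W$, and we may assume $\Delta>0$.

For a unit vector $u$, the function $h(r,u)=\max_{y\in E(r)}\langle u,y\rangle$ is nondecreasing and concave in $r\ge r_m$. By compactness it is also continuous at $r_m$. For $r>r_m$, the quantity $\sigma(r)=\sup_{\|u\|=1}\partial_r^+h(r,u)$ is finite by concavity. The Hausdorff distance of compact convex sets is the uniform distance of their support functions on the unit sphere. The sum is therefore at most $\int_{r_m}^{r_0}\sigma$.

Choose unit vectors $u(r)$ and points $w(r)\in E(r)$, definably in all parameters, such that
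$$\partial_r^+h(r,u(r))\ge\sigma(r)/2,\qquad\langle u(r),w(r)\rangle=h(r,u(r)).$$
By (O2), after removing finitely many points, $]r_m,r_0[$ splits into at most $N_0$ intervals on which all coordinates of $u$ and $w$ are $C^1$ and monotone. The number $N_0$ is independent of the parameters. Thus $\int\|\dot u\|\le2nN_0$ and $\int\|\dot w\|\le nN_0W$.

On these intervals, $t\mapsto h(t,u(r))-\langle u(r),w(t)\rangle$ is nonnegative and vanishes at $t=r$. Its left derivative at $r$ is therefore nonpositive. Since $\partial_r^+h\le\partial_r^-h$, we obtain $\sigma\le2\langle u,\dot w\rangle$.

Let $\zeta=\sqrt{\Delta/W}$. Subdivide into at most $3nN_0/\zeta$ intervals, on each of which $\int\|\dot u\|\le\zeta$. For $a<b$ in one of them,
$$\int_a^b\langle u,\dot w\rangle\le\langle u(a),w(b)-w(a)\rangle+\zeta\int_a^b\|\dot w\|\le\Delta+\zeta\int_a^b\|\dot w\|.$$
Summing gives $\int\sigma\le8nN_0\sqrt{W\Delta}$. ∎

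#### 3.3.2 Length estimates

**Lemma 5 (Monotone chains)** *For each $K\ge1$ there is $\Lambda\ge K$ with the following property. Let $\mu>0$, and let $y_0,\dots,y_m\in\mathcal D\cap\mathcal K$ have nonincreasing values of $\Psi_\mu$. Suppose that $G\in\mathfrak S_n$, $\eta\ge0$ and $e_k\ge0$ satisfy*
$$\|y_{k+1}-y_k\|\le\operatorname{dist}_G\big(y_k,L_\mu(y_{k+1})\big)+e_k\qquad(k<m),$$
$$\|y-y'\|_G\le K(\|y-y'\|+\eta)\qquad(y,y'\in L_\mu(y_0)).$$
*Then*
$$\sum_{k<m}\|y_{k+1}-y_k\|\le\Lambda\Big(\operatorname{dist}\big(y_0,L_\mu(y_m)\big)+\eta+\sum_{k<m}e_k\Big).$$

*Proof* Let $z$ be the projection of $y_0$ onto $L_\mu(y_m)$. It belongs to every $L_\mu(y_k)$. Set $Q=4K+4$ and $\xi=(10QKN)^{-2}$. Take any $R_0>\|y_0-z\|+\eta/\xi+\sum_ke_k$, and let $R_i=Q^iR_0$.

Suppose that $y_a,\dots,y_b\in\mathbb B(z,R)$ with $R\ge R_0$. Let $\Delta$ be the Hausdorff distance between $L_\mu(y_a)\cap\mathbb B(z,R)$ and $L_\mu(y_b)\cap\mathbb B(z,R)$. Lemma 4 gives
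$$\sum_{k=a}^{b-1}\|y_{k+1}-y_k\|\le KN\sqrt{3R(\Delta+\xi R)}+R_0.\tag{8}$$

We now bound the distance of the chain from $z$. Let $t_i$ be the first index with $\|y_{t_i}-z\|>R_i$, and let $I$ be the last $i$ for which it exists ($I=-1$ if there is none). Since $z\in L_\mu(y_{t_i})$,
$$\|y_{t_i}-z\|\le(1+K)R_i+K\eta+R_0\le R_{i+1}/2.$$
For $0\le i<I$, the chain from $t_i$ to $t_{i+1}$ thus lies in $\mathbb B(z,R_{i+2})$ and has length at least $R_{i+1}/2$. As $R_0\le R_{i+1}/4$, inequality (8) with $R=R_{i+2}$ forces $\Delta\ge\xi R_{i+2}$. Hence there is $w_i\in\mathbb B(0,1)$ such that $z+R_{i+2}w_i$ belongs to $L_\mu(y_{t_i})$ and is at distance at least $\xi R_{i+2}$ from $L_\mu(y_{t_{i+1}})\cap\mathbb B(z,R_{i+2})$.

For $i<i'<I$, the latter set contains $z+R_{i+2}w_{i'}$. Indeed, this point lies between $z$ and $z+R_{i'+2}w_{i'}$, which both belong to the convex set $L_\mu(y_{t_{i'}})\subset L_\mu(y_{t_{i+1}})$. Therefore $\|w_i-w_{i'}\|\ge\xi$, and comparing volumes gives $I\le(1+2/\xi)^n$.

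The whole chain lies in $\mathbb B(z,R_{I+1})$. By (8), its length is at most $4KNQ^{I+1}R_0$. Letting $R_0$ decrease to its lower bound completes the proof. ∎

Let $\ell_j=\sum_{k<k_j}\|x_{j,k+1}-x_{j,k}\|$ be the length of stage $j$. In case (b) of Theorem 2, we set $\beta=1$.

**Proposition 2** *There is $\Lambda_0\ge1$ such that, for all large $j$,*
$$\ell_j\le\Lambda_0\Big(\operatorname{dist}\big(x_j,L_{\mu_j}(x_{j+1})\big)+\mu_j^{\beta/2}\Big).$$

*Proof* In case (b), let $\kappa$ bound the condition numbers. By (7), Lemma 5 applies with $K=\sqrt\kappa/(1-\delta)$, $G=K^2\mathbb I_n$ and $\eta=e_k=0$.

Consider case (a). Write $\mu=\mu_j\le1$ and $S=L_\mu(x_j)$. The set $S$ contains all iterates of the stage. Below, $C$ denotes constants independent of $j$.

For $x\in S$, let $t_i=c_i(x)/c_i(x_j)$. By (4) and the definition of $S$,
$$\mu_{j-1}\Big(\sum_it_i-C\Big)\le F(x)-F(x_j)\le\mu\sum_i\ln t_i.$$
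Since $\mu\le\mu_{j-1}\le C\mu$, we get $\sum_i(t_i-\ln t_i)\le C$. Together with the boundedness of $(\lambda_j)$, this gives
$$C^{-1}\le\frac{c_i(x)}{c_i(x_j)}\le C\quad(x\in S),\qquad\mu\le C|c_i(x_j)|.\tag{9}$$

Set $a_i(x)=\mu^{\beta_i/2}\nabla c_i(x)/|c_i(x_j)|$. We claim that
$$\|a_i(x)-a_i(x')\|\le C\qquad(x,x'\in S).\tag{10}$$
This is clear if $c_i$ is affine. Otherwise $\beta_i=1$. For large $j$ and $\|h\|=\sqrt\mu$, convexity and the descent lemma give
$$2c_i\Big(\frac{x+x'}2\Big)\le c_i(x+h)+c_i(x'-h)\le\langle\nabla c_i(x)-\nabla c_i(x'),h\rangle+C\mu.$$
Minimizing over $h$ and applying (9) at the midpoint proves (10).

Let $G_0=\mathbb I_n+\sum_ia_i(x_j)a_i(x_j)^\top$. By (9) and (10), $H_\mu(x)\preceq C_1G_0$ on $S$, with $C_1$ independent of $j$. By (7) and Assumption 3, the first hypothesis of Lemma 5 holds with $G=\kappa C_1(1-\delta)^{-2}G_0$ and $e_k=0$.

For $y,y'\in S$, the mean value theorem and (10) yield
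$$|\langle a_i(x_j),y-y'\rangle|\le\mu^{\beta_i/2}\frac{|c_i(y)-c_i(y')|}{|c_i(x_j)|}+C\|y-y'\|.$$
By (9), the second hypothesis holds with $\eta=\mu^{\beta/2}$ and $K$ independent of $j$. Lemma 5 gives the result. ∎

### 3.4 Convergence analysis of the outer loop

#### 3.4.1 Propagation of errors

Changing the barrier parameter destroys monotonicity. Applying Lemma 5 once per change would amplify errors exponentially. A dyadic argument reduces the loss to a polynomial factor.

**Lemma 6 (Arbitrary chains)** *For each $K\ge1$ there are $\Gamma,q>0$ with the following property. If $\mu>0$, $e_k\ge0$ and $y_0,\dots,y_m\in\mathcal D\cap\mathcal K$ satisfy*
$$\|y_{k+1}-y_k\|\le K\operatorname{dist}\big(y_k,L_\mu(y_{k+1})\big)+e_k\qquad(k<m),$$
*then*
$$\sum_{k<m}\|y_{k+1}-y_k\|\le\Gamma\Big(\operatorname{diam}\mathcal K+\sum_{k<m}(k+1)^qe_k\Big).$$

*Proof* Take $\Lambda$ from Lemma 5 and set $\Gamma=(\Lambda(K+1)+2)(1+\Lambda)$. Let $\ell(a,b)$ be the length of the chain between indices $a$ and $b$, and let $\Delta(a,b)=\max_{a\le k\le b}\operatorname{dist}(y_a,L_\mu(y_k))$. Call weights $w_k\ge1$ *admissible* on an interval of indices if every subinterval $[a,b]$ satisfies
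$$\ell(a,b)\le\Lambda\Delta(a,b)+W(a,b),\qquad\text{where }W(a,b)=\sum_{k=a}^{b-1}w_ke_k.$$
We claim that if $w$ is admissible on $[a_0,t]$ and on $[t,b_0]$, then $\Gamma w$ is admissible on $[a_0,b_0]$. Let $[a,b]\subset[a_0,b_0]$.

Suppose first that $\Psi_\mu(y_k)\ge\Psi_\mu(y_a)$ for all $k\in[a,b]$. If $[a,b]$ lies in one of the two intervals, then $\ell(a,b)\le W(a,b)$. Otherwise $\Delta(t,b)\le\|y_t-y_a\|\le\ell(a,t)\le W(a,t)$. In both cases,
$$\ell(a,b)\le(1+\Lambda)W(a,b).\tag{11}$$

In general, let $a=k_0<\dots<k_s\le b$ be the successive indices at which $\Psi_\mu(y_k)$ reaches a new strict minimum. Set $k_{s+1}=b+1$ and $l_i=\ell(k_i,k_{i+1}-1)$. Inequality (11) applies to each $l_i$. For $i<s$, the triangle inequality gives
$$\|y_{k_{i+1}}-y_{k_i}\|\le K\operatorname{dist}\big(y_{k_i},L_\mu(y_{k_{i+1}})\big)+(K+1)l_i+e_{k_{i+1}-1}.$$
Apply Lemma 5 to $(y_{k_i})_{i\le s}$, with $G=K^2\mathbb I_n$ and $\eta=0$. The length $\ell(a,b)$ exceeds that of this chain by at most $2\sum_il_i$. Hence
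$$\ell(a,b)\le\Lambda\Delta(a,b)+(\Lambda(K+1)+2)\sum_{i\le s}l_i+\Lambda\sum_{i<s}e_{k_{i+1}-1}\le\Lambda\Delta(a,b)+\Gamma W(a,b),$$
which proves the claim.

The weight $1$ is admissible on a single step. By induction, $\Gamma^i$ is admissible on any interval of at most $2^i$ steps. Group the steps into the blocks $2^i\le k+1<2^{i+1}$, and merge the blocks from last to first. Block $i$ takes part in at most $i+1$ merges. Its final weight is at most $\Gamma^{2i+1}\le\Gamma(k+1)^q$, with $q=2\log_2\Gamma$. ∎

#### 3.4.2 Dependence on the barrier parameter

The function $\Psi_\mu$ involves a logarithm, so (O4) does not apply to it. In the next proof we enclose the logarithm between two algebraic functions.

**Lemma 7** *There are $\alpha,\bar\mu>0$ such that, for $0<\mu\le\bar\mu$, $x,y\in\mathcal D\cap\mathcal K$, $v\in\partial\Psi_\mu(x)$ and $v'\in\partial\Psi_\mu(y)$,*
$$|\mathcal B(x)-\mathcal B(y)|\le\mu^{\alpha-1}\big(\|v\|+\|v'\|\big)+\mu^{-2}|\Psi_\mu(x)-\Psi_\mu(y)|.$$

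*Proof* Let $\mu\le1/2$, and set
$$T=\prod_i\frac{c_i(x)}{c_i(y)},\qquad a=F(x)-F(y),\qquad\sigma=\|v\|+\|v'\|.$$
Then $\mathcal B(y)-\mathcal B(x)=\ln T$ and $\Psi_\mu(x)-\Psi_\mu(y)=a-\mu\ln T$. The case $T=1$ is trivial, so by symmetry we may assume $T>1$. We may also assume $|a-\mu\ln T|\le\mu^2\ln T$, since the result is clear otherwise. It follows that
$$T>1,\qquad(1-\mu)\Big(1-\frac1T\Big)\le\frac a\mu\le2p(1+\mu)\big(T^{1/(2p)}-1\big).\tag{12}$$

Consider now all tuples $(x,y,v,v')$ as in the statement that satisfy (12). For them $a>0$, and (6), applied to the largest $t_i$, gives $\sigma>0$ and
$$T^{1/p}-2\le\sigma\operatorname{diam}\mathcal K/\mu.\tag{13}$$
Let $\chi(\mu)$ be the supremum of $\min\{1,a/\sigma\}$ over these tuples, or $0$ if there are none. Since $\partial\Psi_\mu=\partial F-\mu\sum_i\nabla c_i/c_i$, the function $\chi$ is definable in $\mathcal R$. We claim that $\chi(\mu)\to0$ as $\mu\to0$.

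If not, (O1) and (O2) provide $C^1$ curves $x(\mu),y(\mu),v(\mu),v'(\mu)$, definable in $\mathcal R$, that satisfy (12) and $\sigma=O(a)$ near $0^+$. By (12) and (13), $T^{1/p}=O(T^{1/(2p)})$, so $T$ is bounded. By (O4), $T-1\sim C\mu^k$ with $C>0$ and $k\ge0$. Moreover, (12) gives
$$\frac{1-\mu}T\le\frac a{\mu(T-1)}\le1+\mu.$$
Thus $a$ has exponent $k+1$, and
$$\frac{\mu\dot a}a\to k+1,\qquad\frac{\mu^2\dot T}{aT}=\frac{\mu\dot T}{T-1}\cdot\frac{\mu(T-1)}{aT}\to k.\tag{14}$$
For the second limit, note that the last factor is bounded, and that it tends to $1$ if $k>0$.

The functions $F(x(\mu))$ and $F(y(\mu))$ are $C^1$ near $0^+$. The subgradient inequality, used for increments of both signs, shows that the derivative of the first is $\langle v-\mu\nabla\mathcal B(x),\dot x\rangle$, and similarly for the second. Hence
$$\frac{\mu\dot a}a-\frac{\mu^2\dot T}{aT}=\frac{\langle v,\mu\dot x\rangle-\langle v',\mu\dot y\rangle}a.$$
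The curves $x$ and $y$ are bounded, so $\mu\dot x\to0$ and $\mu\dot y\to0$ by (O4). As $\sigma=O(a)$, the right side tends to $0$. By (14), the left side tends to $1$. This contradiction proves the claim.

By (O4), $\chi(\mu)\le\mu^\alpha/2$ for some $\alpha>0$ and all small $\mu$. For the original tuple we conclude that $\ln T\le2a/\mu\le\mu^{\alpha-1}\sigma$. ∎

Decreasing $\alpha$ and then $\bar\mu$, we may assume that $\alpha\le\beta/2$ and that $\omega(\mu)=\mu^\alpha/\alpha$ is at most $1$ on $]0,\bar\mu]$.

**Lemma 8** *Let $0<\mu'\le\mu\le\bar\mu$ and $x,y\in\mathcal D\cap\mathbb B(0,\varrho)$. If $y'$ minimizes $\Psi_{\mu'}$ over $\mathbb B(y,\omega(\mu))$, then*
$$\operatorname{dist}\big(x,L_\mu(y)\big)\le\operatorname{dist}\big(x,L_{\mu'}(y')\big)+\omega(\mu).$$

*Proof* We may assume that there is $\rho$ with $\omega(\mu)<\rho<\operatorname{dist}(x,L_\mu(y))$. For $t\in[\mu',\mu]$, let $m_1(t)$ and $m_2(t)$ be the minima of $\Psi_t$ over
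$$\mathbb B\big(x,\rho-\omega(\mu)+\omega(t)\big)\qquad\text{and}\qquad\mathbb B\big(y,\omega(\mu)+\omega(\mu')-\omega(t)\big).$$
Both balls lie in $\mathcal K$. The minimum of $\Psi_t$ over a ball centered in $\mathcal D$ is finite, concave in $t$ and convex in the radius. By [22, Theorem 35.1], $m_1$ and $m_2$ are therefore Lipschitz. The function $\phi=m_1-m_2$ satisfies $\phi(\mu)>0$.

Let $t$ be a point where $m_1$ and $m_2$ are differentiable. Let $z_1,z_2$ be corresponding minimizers, and let $v_i$ be the element of least norm of $\partial\Psi_t(z_i)$. There are directions $h_i$ with $\|h_i\|\le1$ and directional derivatives $\Psi_t'(z_i;h_i)=-\|v_i\|$.

For small $s>0$, test $m_1(t+s)$ with $z_1+(\omega(t+s)-\omega(t))h_1$, and test $m_2(t-s)$ with $z_2+(\omega(t)-\omega(t-s))h_2$. Letting $s\to0$ gives
$$\dot m_1(t)\le\mathcal B(z_1)-t^{\alpha-1}\|v_1\|,\qquad-\dot m_2(t)\le-\mathcal B(z_2)-t^{\alpha-1}\|v_2\|.$$
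By Lemma 7, $\dot\phi\le t^{-2}|\phi|$ almost everywhere. If $\phi$ vanished somewhere, Grönwall's inequality, applied from its last zero, would contradict $\phi(\mu)>0$.

Hence $\phi(\mu')>0$, so $\mathbb B(x,\rho-\omega(\mu))$ does not meet $L_{\mu'}(y')$. The result follows by letting $\rho$ increase to $\operatorname{dist}(x,L_\mu(y))$. ∎

#### 3.4.3 Proof of Theorem 2

Choose $j_0\ge1$ such that $\mu_{j_0-1}\le\bar\mu$ and Proposition 2 holds for $j\ge j_0$. Write $\omega_j=\omega(\mu_{j-1})$.

Fix $J\ge j_0$ and let $\mu'=\mu_J$. Set $y_{j_0}=x_{j_0}$ and, for $j_0\le j\le J$, let $y_{j+1}$ minimize $\Psi_{\mu'}$ over $\mathbb B(x_{j+1},\omega_{j+1})$. Proposition 2 and Lemma 8 give
$$\ell_j\le\Lambda_0\operatorname{dist}\big(y_j,L_{\mu'}(y_{j+1})\big)+3\Lambda_0\omega_j.\tag{15}$$
Since $\|y_{j+1}-y_j\|\le\ell_j+2\omega_j$, Lemma 6 applies with $K=\Lambda_0$ and errors $(3\Lambda_0+2)\omega_j$. Therefore
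$$\sum_{j=j_0}^J\|y_{j+1}-y_j\|\le\Gamma\Big(\operatorname{diam}\mathcal K+(3\Lambda_0+2)\sum_{j\ge j_0}j^q\omega_j\Big).$$
The right side does not depend on $J$. It is finite because $\mu_j$ decays faster than every power of $1/j$.

The distance in (15) is at most $\|y_{j+1}-y_j\|$, so $\sum_{j\ge j_0}\ell_j<+\infty$. The earlier stages contain finitely many steps. The path thus has finite length and converges. The remaining assertions follow from Lemma 1 and Proposition 1. ∎

## 4 Counterexamples

We now prove Theorem 3. In both examples $z$ is the last coordinate, the constraint is $-z\le0$, and $f=\operatorname{dist}(\cdot,[-6,6]^n)$. The proximity operator of $f$ fixes every point of this cube, in any metric. Both problems have Lagrange multiplier $1$, and neither satisfies Assumption 4.

### 4.1 The limiting exponent in the metric bound

Let $x=(u,z)$, $g(x)=z$, $x_0=(0,2)$, $\mu_j=2^{-j}$ and $\epsilon_j=\mu_j^2/5$. Assumptions 1 and 2 hold. Throughout stage $j$, take
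$$A=\frac{\bar\gamma}\delta\begin{pmatrix}1&-t_j\\-t_j&2t_j^2\end{pmatrix},\qquad t_j=\pm\mu_j^{-1}.$$
As long as it ends in the square, the first trial step is
$$\Delta z=-\delta\mu_j^2(1-\mu_j/z),\qquad\Delta u=t_j\Delta z.$$
If $z\ge\mu_j$, then $z+\Delta z\in[\mu_j,z]$. The left side of (1) is at most $(\Delta z)^2/(2\mu_j)$ and the right side equals $(\Delta z)^2/\mu_j^2$, so the step is accepted.

The residual is $\nabla\varphi_{\mu_j}(x^+)$. By induction, stage $j$ therefore starts with $z\in[2\mu_j,5\mu_j/2]$ and ends with $z\in[\mu_j,5\mu_j/4]$. It follows that $3/4\le|u_{j+1}-u_j|\le3/2$. Choose the sign of $t_j$ so that $u$ decreases if $u_j>0$ and increases otherwise. Then $|u|\le3/2$ at all times, so the iterates stay in the square, and $(x_j)$ does not converge.

Finally, $(\delta/\bar\gamma)A$ lies between $\frac13\operatorname{diag}(1,t_j^2)$ and $3\operatorname{diag}(1,t_j^2)$, and $1\le t_j^2\le9/z^2$. The bounds of Assumption 3 thus hold with $\beta=0$ and $\kappa=81$. This proves Theorem 3(i). ∎

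### 4.2 A nonconvex polynomial term

#### 4.2.1 Construction

Let $x=(u,y,z)$, $s=y-zu$, and
$$g=z+P,\qquad P=z^2(s^2-z^4)^2+\tfrac1{10}z^6(s+z^2u)^2.$$
Assumptions 1 and 2 hold apart from the convexity of $g$, with $\mathcal S_P=[-6,6]^2\times\{0\}$. On $z>0$ we may use the coordinates $(u,w,z)$, where $w=s/z^2$. Then
$$P=z^{10}h(u,w),\qquad h(u,w)=(w^2-1)^2+\tfrac1{10}(u+w)^2.$$
The function $\varphi_\mu=g-\mu\ln z$ has two global minimizers $m_\pm(\mu)$, given by $(u,w,z)=(\pm1,\mp1,\mu)$. Its Hessian is positive definite at both. Halving $\mu$ puts each minimizer in the basin of the opposite one.

**Lemma 9** *For all small $\mu$, the solution of $\dot x=-\nabla\varphi_\mu(x)$ starting at $m_\pm(2\mu)$ stays in $]-6,6[^3\cap\mathcal D$ and converges to $m_\mp(\mu)$.*

*Proof* By symmetry, start at $m_+(2\mu)$, that is, at $(u,y,z)=(1,2\mu-4\mu^2,2\mu)$. The quantity
$$\mathcal E=\varphi_\mu-\min\varphi_\mu=\big(z-\mu-\mu\ln(z/\mu)\big)+P$$
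decreases along the solution, and both of its terms are nonnegative.

On $U=\{|u|<2,\ |s|<2\mu,\ \mu/2<z<3\mu\}$ we have $\nabla P=O(\mu^5)$. As long as the solution stays in $U$, variation of constants gives
$$z(t)=\mu+\mu\exp\Big(-\int_0^t\frac{dt'}{z(t')}\Big)+O(\mu^6).\tag{16}$$
For $t\le1$ we also have $u=1+O(\mu^5)$ and $s=2\mu-z+O(\mu^2)$. The solution therefore stays in $U$ on $[0,1]$, and $s(1)\sim\mu$, $w(1)\sim1/\mu$ and $\mathcal E(1)\sim\mu^6$.

Let $[1,T[$ be the maximal interval on which $x\in U$ and $w>6/5$. On it, (16) gives $z=\mu+O(\mu^6)$, so $\mathcal E=z^{10}h+O(\mu^{11})$. Also $h\le2w^4$ and $\partial_wh\ge w^3$. Hence $\mathcal E\le3\mu^{10}w^4$ and
$$\|\nabla\varphi_\mu\|\ge\partial_y\varphi_\mu=z^8\partial_wh\ge\tfrac12\mu^8w^3\ge\tfrac15\mu^{1/2}\mathcal E^{3/4}.$$
Since $\dot{\mathcal E}=-\|\nabla\varphi_\mu\|\,\|\dot x\|$, the length of this arc is at most $20\mu^{-1/2}\mathcal E(1)^{1/4}=O(\mu)$. The speed is bounded below, so $T$ is finite, and $u=1+O(\mu)$ on $[1,T]$.

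The bound $P\le\mathcal E(1)$ gives $|s|\le(1+o(1))\mu$. Thus $x(T)\in U$, and so $w(T)=6/5$. As $h(1,6/5)=0.6776$, we obtain $\mathcal E(T)\le0.7\mu^{10}$.

For $t\ge T$, this forces $z=(1+o(1))\mu$ and $h\le0.8$. In particular $w$ cannot vanish, so $0<w<\sqrt2$ and $|u|<5$. The solution stays in a compact subset of $]-6,6[^3\cap\mathcal D$, and its cluster points are critical for $\varphi_\mu$. Critical points satisfy $\nabla h=0$, and the only one with $w\ge0$ and $h\le0.8$ is $m_-(\mu)$. ∎

#### 4.2.2 Proof of Theorem 3(ii)

Take $\mu_0$ small, $\mu_j=2^{-j}\mu_0$ and $x_0=m_+(2\mu_0)$. Let $m_j=m_-(\mu_j)$ for even $j$ and $m_j=m_+(\mu_j)$ for odd $j$. Let $\mathcal O_j$ be the set of points whose gradient trajectory for $\varphi_{\mu_j}$ stays in $]-6,6[^3\cap\mathcal D$ and tends to $m_j$. This set is open because $m_j$ is a nondegenerate minimizer. By Lemma 9, $x_0\in\mathcal O_0$ and $m_j\in\mathcal O_{j+1}$.

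Suppose that $x_j\in\mathcal O_j$, and take $A_{j,k}=\nu_j\mathbb I_3$. For large $\nu_j$, the Euler scheme with step $\bar\gamma/\nu_j$ follows the trajectory into a ball around $m_j$ on which $\varphi_{\mu_j}$ is strongly convex, and then converges to $m_j$. Its segments stay in a fixed compact subset of $]-6,6[^3\cap\mathcal D$. For large $\nu_j$, condition (1) therefore holds at the first trial, and this scheme is the inner loop of PIPA.

The residuals are the gradients of $\varphi_{\mu_j}$. Only finitely many iterates lie outside $\mathcal O_{j+1}\cap\mathbb B(m_j,1/2)$, and none of those is critical. A small enough $\epsilon_j\le\mu_j^2$ thus places $x_{j+1}$ in this set. By induction, the first coordinate of $x_j$ is alternately at least $1/2$ and at most $-1/2$. ∎

Every merit function in this example is definable, and hence has the KL property.

## 5 Conclusion

For tame convex problems, the convergence theorem for PIPA holds without strict complementarity, with limits that minimize the barriers of the solution sets up to the additive constant $d$. For polynomially bounded structures, geometric schedules and metrics satisfying Assumption 3, the rank condition is also unnecessary, a tolerance $O(\mu_j)$ suffices, and the whole path has finite length. The examples show that neither the positivity of $\beta$ nor convexity can be removed from this statement. The polynomial loss in Lemma 6 is what imposes a fast schedule. We have not determined whether Theorem 2 extends to every monotone schedule or to every o-minimal structure.
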